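# The cost of a fixed look-ahead in order selection with confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential testing procedure (STP) for the order of a finite mixture compares $g$ components with $g+l$ components, where the look-ahead $l$ is small even if the true order is far larger. We determine the worst-case cost of a fixed look-ahead for normal location mixtures with bounded means. Suppose that the data density lies at distance $\delta$ from the $g$-component mixtures. We prove that one further component lowers the Kullback–Leibler divergence by at least a multiple of $\delta^3$. The ordinary likelihood ratio then detects the discrepancy when $\delta\gg n^{-1/3}$, and the split likelihood ratio tests do so when $\delta\gg n^{-1/4}$. For every fixed $l$, all three exponents are the best that hold across dimensions and orders. Since moment tests attain $n^{-1/2}$, the STP can require essentially the square of the necessary sample size. A polynomial loss occurs in every dimension $d\ge2$, even when $l$ is a small fixed fraction of $g$.

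## 1 Introduction

Let $X\in\mathbb R^d$ have density $f_0$. Write $\phi_\theta$ for the $N(\theta,I_d)$ density and let $\Theta=[-R,R]^d$. Let $\mathcal M_g$ be the class of mixtures
$$f_G=\int\phi_\theta\,\mathrm dG(\theta),$$
where $G$ is a probability measure on $\Theta$ with at most $g$ atoms. We assume only that $f_0\in\mathcal M=\bigcup_g\mathcal M_g$, and we write $\mathrm H_g$ for the hypothesis $f_0\in\mathcal M_g$.

Suppose that an IID sample is divided into halves $\mathbf X^1$ and $\mathbf X^2$, each of size $n$, and let $L_f$ denote the likelihood. Fix a *look-ahead* $l\in\mathbb N$, and let $\hat f^a\in\mathcal M_{g+l}$ be an estimator computed from $\mathbf X^a$. Unless we say otherwise, it is the maximum likelihood estimator (MLE). The Split and Swapped statistics of Wasserman et al. (2020) are
$$V^a=\frac{L_{\hat f^{3-a}}(\mathbf X^a)}{\max_{f\in\mathcal M_g}L_f(\mathbf X^a)}\quad(a=1,2),\qquad \bar V=\frac{V^1+V^2}{2}.$$
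Each rejects $\mathrm H_g$ when it is at least $1/\alpha$. The STP tests $\mathrm H_1,\mathrm H_2,\dots$ in turn and outputs the first index $\hat g_n$ that is not rejected. We also consider the ordinary log-likelihood ratio of the whole sample,
$$\Lambda=\max_{f\in\mathcal M_{g+l}}\log L_f-\max_{f\in\mathcal M_g}\log L_f .$$

Nguyen, Fryer and McLachlan (2021) proved that $\hat g_n$ is a lower confidence bound for the order. They introduced the look-ahead as a tuning parameter and proved that every choice gives consistent tests. In their simulations, $l=2$ was usually more powerful than $l=1$. To describe their argument, let $\mathrm D$ be the Kullback–Leibler divergence and put
$$\delta_g=\min_{f\in\mathcal M_g}\mathrm D(f_0,f)^{1/2}.$$
By Lemma 1 below, $\delta_g$ is comparable to the Hellinger distance from $f_0$ to $\mathcal M_g$. Consistency follows because $\delta_g>0$ implies $\delta_{g+l}<\delta_g$, a fact that goes back to Leroux (1992).

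The evidence available against $\mathrm H_g$ is $\delta_g^2$ per observation, but these tests see only the part $\delta_g^2-\delta_{g+l}^2$. In the present work, we ask how small that part can be, and how large $\delta_g$ must be before the STP moves past $g$. The benchmark is $\delta_g\gg n^{-1/2}$, which suffices for a moment test (Section 4.1).

We note several related results. Shi and Drton (2024) showed that the split and ordinary likelihood ratio tests have the same detection rate for homogeneity in a univariate contaminated normal model. There the alternative contains the truth, whereas we find that the rates differ by a power of $n$ when it need not. Chambaz (2006) obtained underestimation exponents for the first local maximizer of a penalized likelihood, at a fixed $f_0$. Gassiat and Naulet (2026) determined minimax error rates for the order of separated mixtures using a spectral statistic. Zhang and Volgushev (2026) studied the likelihood ratio when the alternative contains all mixing distributions. The closest quantitative bound on a single step that we know is the greedy argument of Li and Barron (2000), which here gives a gain of order $\delta_g^4$.

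Our proofs use the gradient function of Lindsay (1983) and moment comparisons in the style of Wu and Yang (2020) and Doss et al. (2023). They also use the familiar fact that tied risk minimizers slow down estimators confined to a non-convex class (Lee et al., 1998).

Section 2 gives the upper bounds, and Section 3 shows that they are sharp. Two other tests are discussed in Section 4, and conclusions are drawn in Section 5. Proofs are collected in the Appendix.

## 2 Rates for a fixed look-ahead

We begin with a quantitative form of the strict decrease of $\delta_g$.

**Theorem 1.** *There is a constant $c=c(d,g,R)>0$ such that, for every $f_0\in\mathcal M$,*
$$\delta_g^2-\delta_{g+1}^2\ \ge\ c\,\delta_g^3 .$$

*Proof.* See the Appendix. ∎

No assumption is made on the order of $f_0$, its weights, or the separation of its means. The improvement on the greedy bound comes from adjusting the old weights so as to cancel most of the effect of the new component.

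From now on, $f_0$ may depend on $n$, while $d,g,l,R$ and $\alpha$ are fixed.

**Theorem 2.** *Let $f_0=f_{0,n}$ be any sequence in $\mathcal M$.*

*(a) If $n^{1/3}\delta_g\to\infty$, then $\Lambda\to\infty$ in probability. Under $\mathrm H_g$, $\Lambda$ is bounded in probability, uniformly in $n$ and $f_0$.*

*(b) If $n^{1/4}\delta_g\to\infty$, then $V^1$, $V^2$ and $\bar V$ tend to infinity in probability, and $\Pr(\hat g_n>g)\to1$.*

*Proof.* See the Appendix. ∎

The two rates have different sources. The ordinary ratio needs the total gain $n\delta_g^3$ to be large. The split ratio needs this gain to exceed the fluctuation $\sqrt n\,\delta_g$ between the two halves.

## 3 Sharpness of the rates

We now show that no fixed look-ahead improves any of the exponents.

**Theorem 3.** *For every $l\in\mathbb N$, $R>0$ and $\kappa>0$, there exist $d$ and $g$ for which the following statements hold.*

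*(a) There is a sequence of mixtures with $0<\delta_g\to0$ and $\delta_g^2-\delta_{g+l}^2\le\delta_g^{3-\kappa}$.*

*(b) There is a sequence $f_{0,n}\in\mathcal M$, with $\delta_g\ge n^{-1/3-\kappa}$ for large $n$, under which $\Lambda$ is bounded in probability. Under this sequence, the Split and Swapped tests have power at most $\alpha+o(1)$, for any estimators $\hat f^a\in\mathcal M_{g+l}$.*

*(c) There is a sequence $f_{0,n}\in\mathcal M$, with $\delta_g\ge n^{-1/4-\kappa}$ for large $n$, under which*
$$\limsup_{n\to\infty}\Pr(V^a\ge1)\le\tfrac12$$
*for any estimators $\hat f^a\in\mathcal M_{g+l}$. When they are MLEs, the same bound holds for $\bar V$.*

*Proof.* See the Appendix. ∎

In part (c), the STP stops at or before $g$ with probability at least $1/2-o(1)$, at any level $\alpha$. If $\kappa<1/12$, then $\Lambda$ diverges under the same sequence, by Theorem 2(a). Sample splitting therefore has a polynomial cost of its own.

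The examples consist of a tight cluster of means whose moments of degree $2k$ are perturbed. The cluster is chosen so that any use of $l$ further atoms is already visible in moments of degree about $k$. Errors in these lower moments are much more expensive, so the new atoms can do almost nothing. For part (c), the example has two almost optimal $g$-component fits, which are exactly tied. The numerator must commit to one of them, while the denominator may choose after seeing the test data.

The dimension in Theorem 3 grows rapidly as $\kappa\to0$. However, a polynomial loss is already present in the plane.

**Theorem 4.** *Let $d\ge2$ and $R>0$. For all sufficiently large $g$ and all $1\le l\le11^{-d}g$, Theorem 3(b) holds with $n^{-0.47}$ in place of $n^{-1/3-\kappa}$.*

*Proof.* See the Appendix. ∎

Thus, in any dimension $d\ge2$, these tests cannot attain the rate $n^{-1/2}$ at every order unless the look-ahead grows at least linearly with $g$.

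## 4 Extensions

### 4.1 A moment benchmark

The multivariate Hermite polynomials satisfy $\int\mathrm{He}_\beta\,\phi_\theta=\theta^\beta$. Their sample means therefore estimate the moments of the mixing distribution without bias, with variance $O(1/n)$ uniformly over $\mathcal M$. Reject $\mathrm H_g$ when the estimated moments of degree at most $2gd$ are farther than $C_\alpha n^{-1/2}$ from those of every $g$-atomic distribution on $\Theta$. By Chebyshev's inequality, a suitable $C_\alpha$ gives level $\alpha$. By Lemma 1, the power tends to one whenever $n^{1/2}\delta_g\to\infty$. This is a standard use of the method of moments, and it shows that the losses in Section 3 belong to the tests.

### 4.2 Averaging the numerator

The fourth root is not forced by the use of $e$-values. Let $\mathcal N\subset\mathcal M_{g+1}$ be a $1/n$-net for the moments of degree at most $2(g+1)d$, with $|\mathcal N|=O(n^C)$. On the whole sample, define
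$$E=\frac{|\mathcal N|^{-1}\sum_{f\in\mathcal N}L_f}{\max_{f\in\mathcal M_g}L_f}.$$
This has expectation at most one under $\mathrm H_g$. Lemma 1(b) gives $\log E\ge\Lambda-C\log n-O_P(1)$, with $l=1$. The proof of Theorem 2(a) gives $\Lambda\ge cn\delta_g^3$ with probability tending to one. Hence $E\to\infty$ in probability whenever $n\delta_g^3/\log n\to\infty$.

## 5 Conclusions

For normal location mixtures, a fixed look-ahead gives the worst-case separation rate $n^{-1/3}$ for the ordinary likelihood ratio and $n^{-1/4}$ for the Split and Swapped tests. The confidence statement of the STP remains valid throughout, but it can be much less informative than the data permit.

Our exponents are sharp as bounds over all $d$ and $g$. We have not determined the exact exponent for each individual pair $(d,g)$, and our lower bounds do not concern $d=1$. We also leave open the case of unknown covariances, and the rate obtained by aggregating over many splits.

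## Appendix

Constants $c,C>0$ may change from line to line, and never depend on $f_0$, $n$, or the scale $\epsilon$ used below. We write $M(x)$ for any function of the form $Ce^{C|x|}$, and $\mathrm E_0$ for expectation under $f_0$. Every $f\in\mathcal M$ satisfies $1/M\le f/\phi_0\le M$, and every moment of $M(X)$ is bounded uniformly over $\mathcal M$.

Let $\mathrm h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2\le\mathrm D(f,f')$. The unit mass at $\theta$ is $\Pi_\theta$. For a finitely supported signed measure $\sigma$, put
$$f_\sigma=\int\phi_\theta\,\mathrm d\sigma,\qquad\|\sigma\|_j=\max_{|\beta|\le j}\Big|\int\theta^\beta\,\mathrm d\sigma\Big|.$$

### Preliminary lemmas

The first lemma is a variant of the moment comparisons of Doss et al. (2023) and Zhang and Volgushev (2026).

**Lemma 1.** *Let $f_0$, $f=f_G$ and $f'=f_{G'}$ belong to $\mathcal M$.*

*(a) For each $j$, and for $w=\sqrt{f'/f}-1$ or $w=\log(f'/f)$, we have $\|G'-G\|_j^2\le C\,\mathrm E_0w^2$. In particular, $\|G'-G\|_j\le C\,\mathrm h(f,f')$.*

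*(b) If $\sigma$ is supported in $\Theta$ and its negative part has at most $r$ atoms, then $|f_\sigma|\le Mf\,\|\sigma\|_{2rd}$. Hence, if $f\in\mathcal M_r$, then*
$$|f'/f-1|+|\log(f'/f)|\le M\|G'-G\|_{2rd},$$
*and $\mathrm h^2(f,f')$, $\mathrm D(f',f)$ and both quantities $\mathrm E_0w^2$ are comparable to $\|G'-G\|_{2rd}^2$.*

*Proof.* (a) We have $\int\theta^\beta\,\mathrm d(G'-G)=\int\mathrm{He}_\beta\,(f'-f)$ and $|f'-f|\le Mf_0|w|$. Apply the Cauchy–Schwarz inequality. The last claim is the case $f_0=f$.

(b) Let $\omega_i$ be a monic polynomial of degree $r$, with roots in $[-R,R]$, that vanishes at the $i$th coordinates of the negative atoms. Put $q(\theta)=\sum_i\omega_i(\theta_i)^2$. Then
$$\int q\,\mathrm d|\sigma|=\int q\,\mathrm d\sigma\le C\|\sigma\|_{2r}.$$
The Hermite interpolant of $u\mapsto\exp(x_iu-u^2/2)$ at the roots of $\omega_i^2$ has degree below $2r$. Its coefficients are bounded by $M(x)$, and its error on $[-R,R]$ is at most $M(x)\omega_i(u)^2$. The product $P_x$ of these $d$ interpolants therefore satisfies
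$$|\phi_\theta(x)/\phi_0(x)-P_x(\theta)|\le M(x)q(\theta)\qquad(\theta\in\Theta).$$
Integration against $\sigma$ proves the first claim. The rest follows from (a) and $\mathrm h^2(f,f')\le\mathrm D(f',f)\le\int f(f'/f-1)^2$. ∎

**Lemma 2.** *Fix $f_0\in\mathcal M$, $f_*\in\mathcal M_r$ and $\xi\in(0,1]$, and take a sample of size $n$. There is a random variable $W$, with $\Pr(W>u)\le Cu^{-1/2}$, such that for all $f\in\mathcal M_r$,*
$$\big|\log(L_f/L_{f_*})-n\,\mathrm E_0\log(f/f_*)\big|\le\xi n\,\mathrm h^2(f,f_*)+W/\xi .$$
*The constant depends only on $d,r,R$.*

*Proof.* Denote the left side by $S(f)$. By Lemma 1, the functions $\log(f/f_*)$ with $\mathrm h(f,f_*)\le b$ are indexed by a set of moment vectors of diameter at most $Cb$, in a fixed finite-dimensional space. They are $M(x)$-Lipschitz in this index and have envelope $bM$. The bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives
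$$\mathrm E_0\sup_{\mathrm h(f,f_*)\le b}S(f)\le Cb\sqrt n .$$

Let $W$ be the least nonnegative number for which the claim holds, and put $b_j=2^j\sqrt{u/n}/\xi$. If $W>u$, then for some $j\ge0$ the supremum over $\mathrm h(f,f_*)\le b_j$ exceeds $\xi nb_j^2/4$. By Markov's inequality, this has probability at most $\sum_jC/(\xi\sqrt n\,b_j)\le Cu^{-1/2}$. ∎

Let $M_0$ be the function in the first claim of Lemma 1(b), with $r=g$.

**Lemma 3.** *Let $P$ be either the law of $f_0=f_{G_0}\in\mathcal M$ or an empirical measure. Let $f=f_G$ maximize $\int\log f\,\mathrm dP$ over $\mathcal M_g$, and put $h=\mathrm h(f_0,f)>0$. Suppose that*
$$\int M_0^2\,\mathrm dP\le K,\qquad\int\log(f_0/f)\,\mathrm dP\ge c_1h^2 .$$
*Then some $f'\in\mathcal M_{g+1}$ satisfies $\int\log(f'/f)\,\mathrm dP\ge ch^3$, where $c$ depends only on $d,g,R,K,c_1$.*

*Proof.* Put $\gamma(\theta)=\int(\phi_\theta/f)\,\mathrm dP-1$. Optimality of the weights makes $\gamma$ constant on the support of $G$. Since $\int\gamma\,\mathrm dG=0$, that constant is zero. Also,
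$$\int\gamma\,\mathrm dG_0=\int(f_0/f-1)\,\mathrm dP\ge c_1h^2 .$$

Let $\psi(\theta)$ be the vector of monomials of degree at most $2gd$. Put $\Sigma=\int\psi\psi^\top\mathrm dG$ and $\Sigma_0=\int\psi\psi^\top\mathrm dG_0$. Lemma 1(a) gives $\Sigma_0\preceq C(\Sigma+hI)$. Thus $v_\theta=(\Sigma+hI)^{-1}\psi(\theta)$ satisfies
$$|v_\theta|\le C/h,\qquad\int|v_\theta|^2\,\mathrm dG_0=\operatorname{tr}\{(\Sigma+hI)^{-2}\Sigma_0\}\le C/h .\tag{1}$$

Let $b_\theta$ be the coordinate of $hv_\theta$ that corresponds to the constant monomial, and define
$$\sigma_\theta=\Pi_\theta-(v_\theta^\top\psi+b_\theta)\,G .$$
Then $\int\psi\,\mathrm d\sigma_\theta=hv_\theta-b_\theta\int\psi\,\mathrm dG$. Hence $\sigma_\theta$ has total mass zero and $\|\sigma_\theta\|_{2gd}\le Ch|v_\theta|$. Moreover, $\int(f_{\sigma_\theta}/f)\,\mathrm dP=\int\gamma\,\mathrm d\sigma_\theta=\gamma(\theta)$.

Take $\tau=c_2h$ with $c_2$ small. By (1), $G+\tau\sigma_\theta\ge G/2$, so this is a probability measure with at most $g+1$ atoms. Using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, and Lemma 1(b), we obtain
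$$\int\log(f_{G+\tau\sigma_\theta}/f)\,\mathrm dP\ge\tau\gamma(\theta)-CK\tau^2h^2|v_\theta|^2 .$$
By (1), the $G_0$-average of the right side is at least $(c_1c_2-CKc_2^2)h^3$. Choose $c_2$ small enough and take the best $\theta$. ∎

### Proof of Theorem 1

We may assume $\delta_g>0$. Apply Lemma 3 with $P$ the law of $f_0$. Here $\int\log(f_0/f)\,\mathrm dP=\delta_g^2\ge h^2$, and Lemma 1(b) gives $h\ge c\delta_g$. ∎

### Proof of Theorem 2

Let $f_*$ minimize $\mathrm D(f_0,\cdot)$ over $\mathcal M_g$, and put $D=\delta_g^2$. For every $f$,
$$\mathrm h^2(f,f_*)\le2\mathrm D(f_0,f)+2D.\tag{2}$$

**Part (a).** Let $P_n$ be the empirical measure of the whole sample, and let $\tilde f$ be its MLE in $\mathcal M_g$. By Lemma 1(b), $\mathrm E_0\log^2(f_0/f_*)\le CD$. Since $nD\to\infty$, Chebyshev's inequality shows that, with probability tending to one,
$$\int\log(f_0/f_*)\,\mathrm dP_n\ge D/2,\qquad\int M_0^2\,\mathrm dP_n\le K$$
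for a constant $K$. Apply Lemma 2 with $\xi=1/16$, together with (2) and $\mathrm D(f_0,\tilde f)\ge D$. With probability tending to one,
$$\int\log(f_0/\tilde f)\,\mathrm dP_n\ge\mathrm D(f_0,\tilde f)-\frac D2-\frac{\mathrm D(f_0,\tilde f)}4-\frac{16W}{2n}\ge\frac{\mathrm D(f_0,\tilde f)}8 .$$
Lemma 3 then gives $\Lambda\ge cn\,\mathrm h^3(f_0,\tilde f)\ge cn\delta_g^3$.

Under $\mathrm H_g$, apply Lemma 2 with $f_*=f_0$, $r=g+l$ and $\xi=1$. Since $\mathrm D\ge\mathrm h^2$, it gives $0\le\Lambda\le W$.

**Part (b).** Put $\Gamma=\delta_g^2-\delta_{g+l}^2$ and $\xi=\Gamma/(48D)$. Theorem 1 gives $\xi\ge c\delta_g$. Let $\mathcal L_a(f)=n^{-1}\log(L_f/L_{f_*})(\mathbf X^a)$, and apply Lemma 2 to each half with $r=g+l$. Except with probability at most $C/(\sqrt n\,\delta_g^2)\to0$, both variables $W$ are at most $\xi^2nD$. On this event, (2) gives
$$|\mathcal L_a(f)-D+\mathrm D(f_0,f)|\le\xi\{2\mathrm D(f_0,f)+3D\}\qquad(f\in\mathcal M_{g+l},\ a=1,2).\tag{3}$$

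It follows that $\max_{\mathcal M_g}\mathcal L_1\le5\xi D$. Comparing $\hat f^2$ with the minimizer of $\mathrm D(f_0,\cdot)$ over $\mathcal M_{g+l}$ gives $\mathcal L_2(\hat f^2)\ge\Gamma-5\xi D>0$. By (3), this forces $\mathrm D(f_0,\hat f^2)\le2D$, and hence $|\mathcal L_1(\hat f^2)-\mathcal L_2(\hat f^2)|\le14\xi D$. Therefore
$$\log V^1\ge n(\Gamma-24\xi D)=n\Gamma/2\ge cn\delta_g^3\to\infty .$$
The argument for $V^2$ is the same. Finally, $\delta_j\ge\delta_g$ for $j\le g$, so all of $\mathrm H_1,\dots,\mathrm H_g$ are rejected with probability tending to one. ∎

### A construction for Theorems 3 and 4

**Parameters.** Write $N_j=\binom{j+d}{d}$. Let $k$ be a large integer, and put $m=2k$ and $p=m-1$. We treat two settings together.

*Setting I (Theorem 3).* Take
$$d=2^m+l,\quad N=N_k,\quad g=N+2^{p-1},\quad s=k+2,\quad e=1,$$
and let $t$ be the even member of $\{k+l+3,\,k+l+4\}$. Let $Q=\{\pm1\}^p\times\{0\}^{d-p}$. Let $Q_\pm\subset Q$ be the halves on which $y_1\cdots y_p=\pm1$, and let $\mu_\pm$ be their uniform distributions. The measure $\mu_+-\mu_-$ annihilates all polynomials of degree below $p$.

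*Setting II (Theorem 4).* Given $d$, $g$ and $l$, take $N=g$ and define $k$ by $N_k\le g<N_{k+1}$. Put
$$s=\lceil\sqrt3\,(k+d+1)\rceil,\qquad e=\lfloor k/10\rfloor,$$
and let $t$ be the least even integer that is at least $s+e$. Let $Q=Q_\pm=\emptyset$ and $\mu_\pm=0$.

Put $l'=g+l-N$. For large $k$, both settings satisfy $s\ge5$ and
$$(d+1)N\le N_s,\qquad|Q|+l'<N_e,\qquad\max\{s+e,\,s+2,\,2e+6\}\le t\le m-2.\tag{4}$$
In Setting I, the first inequality holds because $d\ge(k+1)(k+2)$. In Setting II, the first two follow from $3^{d/2}\ge d+1$ and $(j+1)^d\le d!\,N_j\le(j+d)^d$.

**The nodes.** We choose $Z=\{z_1,\dots,z_N\}\subset\mathbb R^d$, with coordinates algebraically independent over $\mathbb Q$, so that the following properties hold.

* **(Z1)** No nonzero nonnegative polynomial of degree at most $m$ vanishes on $Z$.
* **(Z2)** For every $j$, any set of at most $N_j$ points of $Z$ has Lagrange polynomials of degree at most $j$.
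* **(Z3)** Values and gradients on $Z$ can be prescribed arbitrarily by a polynomial of degree at most $s$.

For (Z1), start with the $N_k$ vertices of $k+d$ hyperplanes in general position, the lattice of Chung and Yao (1977). Each $j$-dimensional flat of this arrangement contains $k+j$ flats of dimension $j-1$. A nonnegative polynomial that vanishes on these is, on the larger flat, divisible by $k+j$ squared affine forms. If its degree is at most $2k$, it vanishes on that flat. Induction on $j$ shows that the vertices satisfy (Z1).

Property (Z1) survives the addition of points. It is also an open condition, since the nonnegative polynomials of degree at most $m$ and unit norm form a compact set. We may therefore perturb the points to make their coordinates algebraically independent.

Property (Z2) then holds because the relevant minors are nonzero polynomials with integer coefficients. For the same reason, (Z3) follows from the theorem of Alexander and Hirschowitz (1995): if $s\ge5$ and $(d+1)N\le N_s$, then the values and gradients at $N$ general points are linearly independent functionals on polynomials of degree at most $s$.

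Put $Y=Z\cup Q$. We say that a function *vanishes doubly* at a point if its value and gradient are zero there. The last coordinate $y_d$ is zero on $Q$ and nonzero on $Z$. Thus:

* **(Z4)** Polynomials $y_d^2B$, with $\deg B\le s$, vanish doubly on $Q$ and realize arbitrary values and gradients on $Z$.

**The mixtures.** Let $G$ be uniform on $Z$. Its moments of degree at most $m$ lie in the interior of the convex cone generated by the moment vectors of point masses. Otherwise, a supporting hyperplane would contradict (Z1). Hence there are $c_0>0$ and a finitely supported probability measure $\nu$ such that $\sigma=\nu-G$ annihilates polynomials of degree below $m$, and
$$\frac1{m!}\int(y\cdot y')^m\,\mathrm d\sigma(y')=-c_0|y|^m\qquad(y\in\mathbb R^d).\tag{5}$$

For small $\epsilon>0$, put $\eta=\epsilon^9$. Put $\zeta=\Omega\epsilon^{11}$ in Setting I, where $\Omega$ is a large constant chosen below, and $\zeta=0$ in Setting II. For $\lambda\in[0,1]$, define the probability measures
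$$G^\pm=(1-\zeta)G+\zeta\mu_\pm,\qquad G_0=\lambda G^++(1-\lambda)G^-+\eta\sigma .$$
The estimates below are uniform in $\lambda$.

From now on, mixing measures are written in the coordinate $y=\theta/\epsilon$. Thus $G'$ corresponds to the density $f'=\int\phi_{\epsilon y}\,\mathrm dG'(y)$, and $G_0,G^\pm$ correspond to $f_0,f^\pm$. Note that $f^\pm\in\mathcal M_g$. Lemma 1 gives
$$\|G'-G''\|_j\le C\epsilon^{-j}\,\mathrm h(f',f''),\qquad\mathrm D(f_0,f^\pm)^{1/2}\le C\epsilon^{m+9}.\tag{6}$$

The next lemma says that a measure with few extra atoms cannot move mass away from $Y$ without changing its low-degree moments. Put
$$\varrho_j(y)=\min\{\operatorname{dist}(y,Y)^2,1\}\,(1+|y|)^j .$$

**Lemma 4.** *Let $j\ge t$ be even. There are $r,C>0$ with the following property. If a probability measure $G'$ has at most $N+l'$ atoms, including one within distance $r$ of each point of $Z$, then*
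$$\int\varrho_j\,\mathrm dG'\le C\|G'-G^*\|_j$$
*for every probability measure $G^*$ on $Y$.*

*Proof.* Suppose not. Then there is a sequence of pairs $(G',G^*)$, in which $G'$ has atoms $z_i'\to z_i$, such that $\rho=\int\varrho_j\,\mathrm dG'>0$ and $\|G'-G^*\|_j=o(\rho)$.

By (4), some polynomial $U$ of degree at most $e$ and unit norm vanishes on $Q$ and at all atoms of $G'$ other than the $z_i'$. Pass to a subsequence along which $U\to U_\infty$. Put $S=\{i:U_\infty(z_i)=0\}$, so that $|S|<N_e$ by (Z2). Write $\pi_i'=G'(\{z_i'\})$ and $\pi_i=G^*(\{z_i\})$, and let
$$\vartheta=\sum_{i\notin S}\big(|\pi_i'-\pi_i|+\pi_i'|z_i'-z_i|\big).$$

Fix $i\notin S$. By (Z3), we can choose $B$, of degree at most $s$ and with bounded coefficients, that vanishes doubly on $Z\setminus\{z_i\}$ and gives $UB$ any prescribed bounded value and gradient at $z_i$. Taylor's theorem gives
$$\int UB\,\mathrm d(G'-G^*)=(\pi_i'-\pi_i)(UB)(z_i)+\pi_i'(z_i'-z_i)\cdot\nabla(UB)(z_i)+o(\vartheta)+o(\rho).$$
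Indeed, the remainders from indices $u\notin S$ are $O(\pi_u'|z_u'-z_u|^2)=o(\vartheta)$. For $u\in S$, the term $\pi_u'U(z_u')B(z_u')$ is $o(\rho)$, because $U(z_u')\to0$ and $|B(z_u')|\le C|z_u'-z_u|^2$. The left side is $o(\rho)$, since $s+e\le j$. Varying $i$ and the prescribed data, we conclude that $\vartheta=o(\rho)$.

Next, let $\ell_i$, for $i\in S$, be Lagrange polynomials of degree at most $e$ for $Z_S=\{z_i:i\in S\}$. Define
$$q_S=\Big(1-\sum_{i\in S}\ell_i\Big)^2+\sum_{i\in S}\ell_i^2\,|y-z_i|^2+\sum_{|\beta|=e+1}\Big(y^\beta-\sum_{i\in S}z_i^\beta\ell_i\Big)^2 .$$
This polynomial vanishes on $Z_S$ and has degree $2e+2$. Its first two terms sum to at least $c\min\{\operatorname{dist}(y,Z_S)^2,1\}$, with distance to the empty set read as infinite. Its last term is at least $c|y|^{2e+2}$ for large $|y|$.

In Setting I, put
$$q_Q=\sum_{i\le p}(y_i^2-1)^2+(1+|y|^2)\sum_{i>p}y_i^2,$$
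and in Setting II put $q_Q=(1+|y|^2)^2$. Then $q=q_S\,q_Q\,(1+|y|^2)^{(j-2e-6)/2}$ has degree $j$, vanishes on $Z_S\cup Q$, and satisfies $q\ge c\varrho_j$.

Let $G''=G'-\sum_{i\notin S}\pi_i'\Pi_{z_i'}$, which is a nonnegative measure. We have
$$\int q\,\mathrm dG''=\int q\,\mathrm d(G'-G^*)+O(\vartheta)=o(\rho).$$
The removed atoms contribute $o(\vartheta)$ to $\rho$. Hence $\rho=o(\rho)$, a contradiction. ∎

Call functions $\Phi$ on $\epsilon^{-1}\Theta$ *admissible* if, uniformly in $\epsilon$, they are bounded above and have bounded $C^2$ norm on the unit neighbourhood of $Y$.

**Lemma 5.** *For small $\epsilon$, each $f'\in\mathcal M_{g+l}$ can be assigned a sign $\varsigma=\varsigma(f')$ such that, with $h=\mathrm h(f',f^\varsigma)$, every admissible $\Phi$ satisfies*
$$\int\Phi\,\mathrm d(G'-G^\varsigma)\le C\big(\epsilon^{-t}h+\epsilon^{-2m-8}h^2\big).$$

*Proof.* Fix $r<1$ such that Lemma 4 applies for $j=t$ and $j=m-2$, and such that the closed $r$-balls around the points of $Y$ are disjoint. Let $A$ be the set of points of $Q$ whose ball contains an atom of $G'$.

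*Case 1: the ball around some $z_i$ contains no atom.* Take $\varsigma=+$. By (Z2), $Z$ has Lagrange polynomials $\ell_i$ of degree at most $k+1$. The polynomial $\ell_i^2(r^2-|y-z_i|^2)$ has degree at most $m+4$. Its integral is $r^2/N+O(\zeta)$ under $G^+$ and is nonpositive under $G'$. Thus $h\ge c\epsilon^{m+4}$ by (6). Since $\int\Phi\,\mathrm d(G'-G^+)\le C$, the claim follows.

In the remaining cases, Lemma 4 applies to $G'$.

*Case 2: $A\supset Q_\varsigma$ for some sign $\varsigma$.* This always holds in Setting II. We first show that values and gradients on $Z\cup A$ can be interpolated in degree $t$. In Setting II this is (Z3).

In Setting I, counting atoms gives $|A\setminus Q_\varsigma|\le l$. For $T\subset\{1,\dots,p\}$, write $y_T=\prod_{i\in T}y_i$, and let $T^c$ be the complement in $\{1,\dots,p\}$. On $Q_\varsigma$ we have $y_T=\varsigma y_{T^c}$, so values on $Q_\varsigma$ can be interpolated in degree $k$. For $|T|=k$, the polynomial $y_T-\varsigma y_{T^c}$ vanishes on $Q_\varsigma$ and nowhere on $Q_{-\varsigma}$. Multiplying it by at most $l-1$ affine forms isolates any point of $A\setminus Q_\varsigma$. So values on $A$ can be interpolated in degree $k+l-1$. Gradients on $A$ are then adjusted by multiples of $y_i^2-1$ for $i\le p$, and of $y_i$ for $i>p$, in degree $k+l+1\le t$. Finally, (Z4) adjusts the data on $Z$.

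Let $J$ be such an interpolant of $\Phi$. It can be taken with bounded coefficients, since there are finitely many possible sets $A$. Then $\Phi=J$ on the support of $G^\varsigma$. On the support of $G'$ we have $\Phi-J\le C\varrho_t$: this follows from Taylor's theorem inside the balls, and from $\Phi\le C$ outside them. Lemma 4 and (6) give
$$\int\Phi\,\mathrm d(G'-G^\varsigma)\le C\|G'-G^\varsigma\|_t\le C\epsilon^{-t}h .$$

*Case 3: there are points $z_\pm\in Q_\pm\setminus A$.* Take $\varsigma=+$, and write $\tau_j=\|G'-G^+\|_j$. Let $\mathbb B$ be the union of the balls around $Q$. By (Z4), some polynomial of degree at most $t$ vanishes doubly on $Z$ and equals one, with zero gradient, on $Q$. It differs from $\mathbf 1_{\mathbb B}$ by at most $C\varrho_t$. Lemma 4 therefore gives
$$G'(\mathbb B)\le\zeta+C\tau_t.\tag{7}$$
Let $J$ interpolate the values and gradients of $\Phi$ on $Z$, as in (Z4). Then $\Phi-J\le C(\varrho_t+\mathbf 1_{\mathbb B})$ and $\int(\Phi-J)\,\mathrm dG^+=O(\zeta)$. Hence
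$$\int\Phi\,\mathrm d(G'-G^+)\le C(\tau_t+\zeta).\tag{8}$$

The indicator of $\{z_+,z_-\}$ on $Q$ is a multilinear polynomial of degree at most $p-1=m-2$, because the two coefficients of $y_1\cdots y_p$ cancel. Using (Z4), modify it to a polynomial $P$ of degree at most $m-2$ that also vanishes doubly on $Z$. Then $\int P\,\mathrm dG^+=2^{1-p}\zeta$. Since $P$ vanishes on $A$, we have
$$|P|\le C\varrho_{m-2}+C\varrho_{m-2}^{1/2}\mathbf 1_{\mathbb B}$$
on the support of $G'$. Lemma 4, (7) and the Cauchy–Schwarz inequality yield
$$\zeta\le C\tau_{m-2}+C\{\tau_{m-2}(\zeta+\tau_{m-2})\}^{1/2}.$$
Thus $\tau_{m-2}\ge c\zeta$, and so $\zeta\le C\tau_{m-2}^2/\zeta\le C\epsilon^{-2m-7}h^2$ by (6). Substitution in (8) completes the proof. ∎

We apply this to the rescaled gradient functions
$$\Phi^\pm(y)=\frac{\mathrm E_0(\phi_{\epsilon y}/f^\pm)-1}{\eta\epsilon^{2m}} .$$

**Lemma 6.** *The functions $\Phi^\pm$ are admissible. In Setting I, if $\Omega$ is large enough, then for all small $\epsilon$ some $\lambda\in[0,1]$ gives $\mathrm E_0\log(f^+/f^-)=0$.*

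*Proof.* Fix a sign $\varsigma$. With $\Xi\sim N(0,I_d)$, define
$$F(v)=\mathrm E\Big[\Big\{\int\exp\big(z\cdot v+\epsilon z\cdot\Xi-\epsilon^2|z|^2/2\big)\,\mathrm dG^\varsigma(z)\Big\}^{-1}\Big].$$
For $|v|\le C\epsilon$, we have $F(v)=1+O(\epsilon)$, and each derivative of $F$ is bounded. The identity $\phi_\theta\phi_{\theta'}=e^{\theta\cdot\theta'}\phi_0\phi_{\theta+\theta'}$ gives
$$\int\frac{\phi_{\epsilon y}\,\phi_{\epsilon y'}}{f^\varsigma}=\Psi(y,\epsilon^2y'),\qquad\text{where }\Psi(y,u)=e^{y\cdot u}F(\epsilon^2y+u).$$
For $y\in\epsilon^{-1}\Theta$ and $|u|\le C\epsilon^2$,
$$\partial_u^\beta\Psi(y,u)=y^\beta\{1+O(\epsilon)\}+O\big((1+|y|)^{|\beta|-1}\big).$$

Let $\sigma'$ be a fixed finitely supported signed measure that annihilates polynomials of degree below $j$. Taylor's theorem in $u$, with integral remainder, gives
$$\epsilon^{-2j}\int\Psi(y,\epsilon^2y')\,\mathrm d\sigma'(y')=\frac1{j!}\int(y\cdot y')^j\,\mathrm d\sigma'(y')+O\big(\epsilon|y|^j+(1+|y|)^{j-1}\big).\tag{9}$$
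The same remainder formula shows that the left side has bounded $C^2$ norm on bounded sets of $y$.

Now $G_0-G^\varsigma=\eta\sigma+\zeta b_\varsigma(\mu_+-\mu_-)$, where $b_-=\lambda$ and $b_+=\lambda-1$. In Setting I, $\zeta\epsilon^{2p}=\Omega\eta\epsilon^{2m}$. Apply (9) to $\sigma$ with $j=m$, and to $\mu_+-\mu_-$ with $j=p=m-1$. By (5),
$$\Phi^\varsigma(y)=-\{c_0+O(\epsilon)\}|y|^m+O\big((1+|y|)^{m-1}\big).$$
This is bounded above, which proves admissibility.

For the second claim, take $\lambda=0$. Then $\Phi^-$ involves only $\sigma$, so it is bounded on $Y$ by a constant that does not depend on $\Omega$. The moments of $\theta_1\cdots\theta_p$ under the two mixing distributions differ by $2\zeta\epsilon^p$. We use Lemma 1(a) and
$$\log u\le(u-1)-(\sqrt u-1)^2\tag{10}$$
to obtain
$$\mathrm E_0\log(f^+/f^-)\le C\eta\epsilon^{2m}\zeta-c\zeta^2\epsilon^{2p}=(C/\Omega-c)\,\zeta^2\epsilon^{2p},$$
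with $c$ and $C$ independent of $\Omega$. This is negative for large $\Omega$. The same argument with the signs exchanged shows that the expectation is positive at $\lambda=1$. It is continuous in $\lambda$, so it has a zero. ∎

Fix these choices of $\Omega$ and $\lambda$, and put $\Delta=\epsilon^{4m+18-2t}$.

**Lemma 7.** *For small $\epsilon$, both $\delta_g$ and $\delta_{g+l}$ are comparable to $\epsilon^{m+9}$. Moreover, for every $f'\in\mathcal M_{g+l}$, with $\varsigma$ and $h$ as in Lemma 5,*
$$\mathrm E_0\log(f'/f^\varsigma)\le C\Delta-ch^2 .\tag{11}$$
*For each fixed $b\in(1/2,1)$ and all sufficiently small $\epsilon$, uniformly in $f'$,*
$$\mathrm E_0(f'/f^\varsigma)^b\le1+C_b\Delta .\tag{12}$$

*Proof.* Lemmas 5 and 6 give
$$\mathrm E_0(f'/f^\varsigma-1)=\eta\epsilon^{2m}\int\Phi^\varsigma\,\mathrm d(G'-G^\varsigma)\le C\sqrt\Delta\,h+C\epsilon h^2 .$$
Lemma 1(b) gives $\mathrm E_0(\sqrt{f'/f^\varsigma}-1)^2\ge ch^2$. Now (11) follows from (10). Similarly, (12) follows from
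$$u^b\le(2-2b)\sqrt u+(2b-1)u=1+b(u-1)-(1-b)(\sqrt u-1)^2 .$$

The upper bound on $\delta_g$ is in (6). For the lower bound on $\delta_{g+l}$, take the admissible function $\Phi(y)=-|y|^m$. Averaging (5) over the unit sphere gives $\int\Phi\,\mathrm d\sigma>0$. Since $\zeta=o(\eta)$, we have $\int\Phi\,\mathrm d(G_0-G^\pm)\ge c\eta$.

Suppose that $f'\in\mathcal M_{g+l}$ has $\mathrm h(f_0,f')\le\eta\epsilon^m$. Then $h\le C\eta\epsilon^m$ by (6), and Lemma 5 gives
$$\int\Phi\,\mathrm d(G'-G^\varsigma)\le C\eta(\epsilon^{m-t}+\epsilon)=o(\eta).$$
Hence $\|G_0-G'\|_m\ge c\eta$, and (6) gives $\mathrm h(f_0,f')\ge c\eta\epsilon^m$. Thus $\delta_{g+l}\ge c\epsilon^{m+9}$. ∎

Finally, combine (11) with Lemma 2, applied with $f_*=f^+$ and with $f_*=f^-$. On either half, and on the whole sample,
$$\sup_{f'\in\mathcal M_{g+l}}\log\big(L_{f'}/L_{f^{\varsigma(f')}}\big)\le Cn\Delta+O_P(1).\tag{13}$$

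### Proof of Theorem 3

Use Setting I, where $m=2k$ and $t\le k+l+4$. As $k\to\infty$,
$$\frac{4m+18-2t}{m+9}\to3,\qquad\frac{m+9}{4m+17-2t}\to\frac13,\qquad\frac{m+9}{6m+15-4t}\to\frac14 .$$
Fix $k$ so large that each ratio is within $\kappa/2$ of its limit.

**Part (a).** Since $f^\pm\in\mathcal M_g$, inequality (11) gives $\delta_g^2-\delta_{g+l}^2\le C\Delta$. Also, $\delta_g$ is comparable to $\epsilon^{m+9}$. Let $\epsilon\to0$ and use the first limit.

**Part (b).** Take $\epsilon=n^{-1/(4m+17-2t)}$, so that $n\Delta=\epsilon\to0$. The second limit gives the required separation, and (13) gives $\Lambda=O_P(1)$.

The denominator of $V^1$ is at least $L_{f^\varsigma}(\mathbf X^1)$, where $\varsigma=\varsigma(\hat f^2)$. Conditioning on $\mathbf X^2$ and using (12), we obtain
$$\mathrm E_0(V^1)^b\le(1+C_b\Delta)^n\to1 .$$
The same holds for $V^2$, and hence $\mathrm E_0\bar V^b\le2^{1-b}+o(1)$. By Markov's inequality, each test has power at most $2^{1-b}\alpha^b+o(1)$. Let $b\uparrow1$.

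**Part (c).** Take $\epsilon=n^{-1/(6m+15-4t)}$. The third limit gives the required separation. Put
$$T_a=\log(L_{f^+}/L_{f^-})(\mathbf X^a),\qquad v^2=\mathrm E_0\log^2(f^+/f^-).$$
The summands of $T_a$ have mean zero by Lemma 6. By Lemma 1(b), $v$ is comparable to $\zeta\epsilon^p=\Omega\epsilon^{m+10}$, and the summands are bounded in absolute value by $vM(X)$. Lyapunov's theorem shows that $T_1/(\sqrt n\,v)$ and $T_2/(\sqrt n\,v)$ converge in distribution to independent standard normal variables.

Our choice of $\epsilon$ gives $n\Delta/(\sqrt n\,v)=O(\epsilon^{1/2})$. It also gives $\sqrt n\,v\to\infty$, since $t\le m-2$. The right side of (13) is therefore $o_P(\sqrt n\,v)$. The denominator of $V^a$ is at least the larger of the likelihoods of $f^+$ and $f^-$, so
$$\log V^a\le-|T_a|\,\mathbf 1\{\operatorname{sign}T_a\ne\varsigma(\hat f^{3-a})\}+o_P(\sqrt n\,v).\tag{14}$$
The sign $\varsigma(\hat f^{3-a})$ is independent of $T_a$, so the event in (14) has probability tending to $1/2$. On that event, $V^a\to0$ in probability. This proves the claim for the Split statistics.

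If $\hat f^a$ is the MLE, then its likelihood on $\mathbf X^a$ is at least those of both $f^+$ and $f^-$. By (13), $\varsigma(\hat f^a)=\operatorname{sign}T_a$ with probability tending to one. The event $\operatorname{sign}T_1\ne\operatorname{sign}T_2$ has probability tending to $1/2$. On that event, (14) shows that both $V^1$ and $V^2$ tend to zero in probability, and hence so does $\bar V$. ∎

### Proof of Theorem 4

Use Setting II, and repeat the proof of Theorem 3(b), which uses only Lemma 7 and (13). As $g\to\infty$, we have $k\to\infty$ and $t/k\to\sqrt3+1/10$. The separation exponent therefore satisfies
$$\frac{m+9}{4m+17-2t}\ \longrightarrow\ \frac1{3.9-\sqrt3}<0.47 .$$
This completes the proof. ∎

## References

Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *Journal of Algebraic Geometry* 4, 201–222.

Chambaz, A. (2006). Testing the order of a model. *Annals of Statistics* 34, 1166–1203.

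Chung, K. C. and Yao, T. H. (1977). On lattices admitting unique Lagrange interpolations. *SIAM Journal on Numerical Analysis* 14, 735–743.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics* 51, 62–95.

Gassiat, É. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1998). The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory* 44, 1974–1980.

Leroux, B. G. (1992). Consistent estimation of a mixing distribution. *Annals of Statistics* 20, 1350–1360.

Li, J. Q. and Barron, A. R. (2000). Mixture density estimation. *Advances in Neural Information Processing Systems* 12, 279–285.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics* 11, 86–94.

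Nguyen, H. D., Fryer, D. and McLachlan, G. J. (2021). Order selection with confidence for finite mixture models. arXiv:2103.10640.

Shi, H. and Drton, M. (2024). On universal inference in Gaussian mixture models. arXiv:2407.19361.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences* 117, 16880–16890.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
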